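\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{proofof}[1]{\medskip\noindent\textbf{Proof of #1:}}{\hfill$\square$\medskip}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{center}
{\large\sc A Short Proof of Asymptotic Normality for Local Polynomial Regression with Stochastic Bandwidths}\\[.2in]
Claude. Autonomous unpublished manuscript\\[.2in]
\end{center}

\noindent\textbf{Abstract.} Local polynomial estimators are usually computed with a bandwidth chosen from the sample. \cite{MS2012} showed that, for strong mixing data, such estimators remain asymptotically normal if the ratio of the bandwidth to a nonstochastic sequence tends to one in probability. Their proof adds a stochastic equicontinuity argument to the blocking central limit theorem of \cite{Masry1997}. We give a short proof that uses neither. One covariance bound reduces the nonstochastic case to Lyapunov's theorem, and one integration by parts separates the bandwidth from the data. Two of the original assumptions are not needed. We also extend the theorem to kernels of bounded variation, and show that a bounded almost everywhere derivative is not by itself a sufficient condition on the kernel.

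\medskip
\noindent\textbf{Keywords and Phrases.} local polynomial estimation; stochastic bandwidth; strong mixing; characteristic functions.

\section{Introduction}

The distribution theory of kernel regression estimators was first developed for nonstochastic bandwidths $h_n\to0$. Let $\{(Y_t,X_t)\}$ be a stationary sequence in $\mathbb{R}^2$, and write $m(x)=E(Y_t|X_t=x)$, $\sigma^2(x)=Var(Y_t|X_t=x)$ and $f_X$ for the density of $X_t$. Given a kernel $K$ and a bandwidth $h$, the local polynomial fit of order $p$ at $x$ is
$$b_n(x;h)=\underset{(b_0,\ldots,b_p)'}{\operatorname{argmin}}\sum_{t=1}^n\Big(Y_t-\sum_{j=0}^pb_j(X_t-x)^j\Big)^2K\Big(\frac{X_t-x}{h}\Big).$$
\cite{Masry1997} proved that $b_n(x;h_n)$ is asymptotically normal under strong mixing.

Cross validation and plug-in rules produce instead a stochastic bandwidth $\hat h_n$, about which one may know only that $\hat h_n/h_n\stackrel{p}{\to}1$. For $p=0$ this situation was treated by \cite{Boente1995} under strong mixing, and by \cite{Ziegler2004} for independent and identically distributed (IID) data. For arbitrary $p$, \citet[Theorem 3.1]{MS2012}, henceforth MS, obtained
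\begin{equation}\label{goal}
\sqrt{n\hat h_n}\,\Delta_n(\hat h_n)\stackrel{d}{\to}N\Big(0,\frac{\sigma^2(x)}{f_X(x)}S^{-1}\tilde SS^{-1}\Big).
\end{equation}
Here $\Delta_n$ is the centered and rescaled estimator, defined in (\ref{delta}) below, $S=\{\int u^{j+k}K(u)du\}_{j,k=0}^p$ and $\tilde S=\{\int u^{j+k}K^2(u)du\}_{j,k=0}^p$.

Theirs is the only proof of (\ref{goal}) in this generality that we know of. It takes the case $\hat h_n=h_n$ from \cite{Masry1997}, where it requires a covariance estimate, a decomposition into large and small blocks, and a truncation of the responses. MS then differentiate the kernel sums with respect to the bandwidth, bound the two resulting processes in separate lemmas (one of which repeats the covariance estimate), and deduce stochastic equicontinuity.

In this paper we prove (\ref{goal}), including the nonstochastic case, from Davydov's inequality and Lyapunov's theorem for independent variables. There are two observations. First, the covariance estimate that bounds the variance of a kernel sum also bounds the distance between its characteristic function and that of its IID counterpart. The estimate is therefore made once, and blocks and truncation disappear. Second, after an integration by parts, the effect of the bandwidth on any kernel sum is at most the product of two factors. One depends only on the data and is $O_p(1)$. The other depends only on $\hat h_n/h_n$ and is $o_p(1)$. This replaces the derivative processes and the equicontinuity argument.

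The devices have antecedents. The covariance estimate is essentially that of \cite{Masry1997} and MS. Our telescoping is a form of the Lindeberg method for dependent variables of \cite{Rio1995}. That method was used to avoid blocks in density estimation by \cite{Coulon2000} and \cite{ElMachkouri2011}, and in local linear regression by \cite{ElMachkouri2017}, with nonstochastic bandwidths. The closest formulation is Lemma 3 of \cite{Bardet2008}, which also uses characteristic functions. We compare with independent copies rather than with Gaussian variables, so no Taylor expansion enters the mixing argument. Integration by parts in kernel sums goes back to \cite{Nadaraya1965}.

\section{Preliminary Results and Assumptions}

Put $\epsilon_t=Y_t-m(X_t)$, $K_l(u)=u^lK(u)$ and $H=diag\{h^j\}_{j=0}^p$. Subtracting from $Hb_n(x;h)$ the same statistic computed with $m(X_t)$ in place of $Y_t$ gives
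\begin{equation}\label{delta}
\Delta_n(h)=\bigg(\Big\{\sum_{t=1}^nK_{j+k}\Big(\frac{X_t-x}{h}\Big)\Big\}_{j,k=0}^p\bigg)^{-1}\Big\{\sum_{t=1}^nK_j\Big(\frac{X_t-x}{h}\Big)\epsilon_t\Big\}_{j=0}^p,
\end{equation}
which we set to zero if the matrix is singular.\footnote{MS write the centering as $E(Hb_n(x;h)|X_1,\ldots,X_n)$ and use formula (\ref{delta}) in their proof. The two agree when $E(Y_t|X_1,\ldots,X_n)=m(X_t)$. In general (\ref{delta}) has to be the definition: if $Y_t=X_{t+1}$, conditional centering removes every term but the last.}

The mixing coefficient $\alpha(l)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by $\{(Y_t,X_t)\}_{t\le0}$ and $B$ determined by $\{(Y_t,X_t)\}_{t\ge l}$. Throughout, $J$ is a sufficiently small bounded open interval containing $x$, and $C$ is a constant that may change from line to line.

\medskip
\noindent\textbf{A1.} 1. $\{(Y_t,X_t)\}_{t\in\mathbb{Z}}$ is strictly stationary. 2. There are $\delta>2$ and $a>\theta\equiv1-2/\delta$ with $\sum_{l\ge1}l^a\alpha(l)^\theta<\infty$. 3. $\sigma^2$ is continuous at $x$.

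\smallskip
\noindent\textbf{A2.} 1. $0<h_n\to0$ and $nh_n\to\infty$. 2. $\hat h_n>0$ and $\hat\tau_n\equiv\hat h_n/h_n\stackrel{p}{\to}1$.

\smallskip
\noindent\textbf{A3.} 1. $K$ is a bounded density that vanishes outside $[-1,1]$. 2. $K$ is Lipschitz on $(-\infty,0)$ and on $(0,\infty)$.

\smallskip
\noindent\textbf{A4.} $f_X$ is continuous and positive at $x$.

\smallskip
\noindent\textbf{A5.} For all $l\ge1$, the density of $(X_0,X_l)$ is at most $C$ on $J\times J$.

\smallskip
\noindent\textbf{A6.} For all $l\ge1$ and $u,v\in J$, $E(Y_0^2+Y_l^2|X_0=u,X_l=v)\le C$ and $E(|Y_0|^\delta|X_0=u)\le C$.

\medskip
These follow A1--A6 of MS, without their differentiability conditions on $m$, $\sigma^2$ and $f_X$. We omit their A7, which ties the mixing rate to $h_n$, and their A8, on continuity of the conditional law of $Y_t$. We have written out three requirements that are implicit in their argument.\footnote{Equation numbers of MS refer to the arXiv version.} The first is $f_X(x)>0$. The second is that the moments in A6 are bounded, with the $\delta$ of A1.2, as in their (18) and (22).

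The third is A3.2. MS state only that $K'$ exists almost everywhere and is bounded where it exists. However, their (28) recovers a kernel sum by integrating its derivative in the bandwidth. This requires $K$ to be absolutely continuous away from the origin, which for a bounded derivative is A3.2. Section 4 shows that the theorem is false under the literal condition, and proves it for kernels with jumps such as the uniform kernel.

The dependence in the data is handled entirely by the first lemma. Let $\gamma=(a-\theta)/(1+a)$, so that $0<\gamma<1$.

\begin{lemma}\label{lem:iid}
Assume A1 and A4--A6. Let $I\subset J$ be an interval of length $|I|>0$, and let $\xi_t=g(Y_t,X_t)$ be real variables with $|\xi_t|\le c\,(1+|\epsilon_t|)\ind_I(X_t)$. Then
$$Var\Big(\sum_{t=1}^n\xi_t\Big)\le Cnc^2|I|\qquad\mbox{and}\qquad\Big|Ee^{i(\xi_1+\cdots+\xi_n)}-\big(Ee^{i\xi_1}\big)^n\Big|\le Cnc^2|I|^{1+\gamma},$$
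where $C$ does not depend on $n$, $I$, $g$ or $c$.
\end{lemma}

Let $U_t=(X_t-x)/h_n$, and take $n$ so large that $[x-2h_n,x+2h_n]\subset J$. For bounded measurable $\phi$ vanishing outside $[-2,2]$, define the linear functionals
$$L_n(\phi)=\frac1{nh_n}\sum_{t=1}^n\phi(U_t),\qquad Z_n(\phi)=\frac1{\sqrt{nh_n}}\sum_{t=1}^n\phi(U_t)\epsilon_t.$$

\begin{lemma}\label{lem:fixed}
Assume A1, A2.1 and A4--A6. Then $EL_n(\phi)^2+EZ_n(\phi)^2\le C\|\phi\|_\infty^2$, with $C$ independent of $n$ and $\phi$. Moreover, for each fixed $\phi$,
$$L_n(\phi)\stackrel{p}{\to}f_X(x)\int\phi\qquad\mbox{and}\qquad Z_n(\phi)\stackrel{d}{\to}N\Big(0,\sigma^2(x)f_X(x)\int\phi^2\Big).$$
\end{lemma}

\section{Main Results}

The theorem below contains both the limit law and the asymptotic equivalence obtained by MS. Its complete proof, with those of the two lemmas, is in Appendix 1.

\begin{theorem}\label{thm:main}
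Under A1--A6, $\sqrt{n\hat h_n}\,\Delta_n(\hat h_n)-\sqrt{nh_n}\,\Delta_n(h_n)=o_p(1)$ and
$$\sqrt{n\hat h_n}\,\Delta_n(\hat h_n)\stackrel{d}{\to}N\Big(0,\frac{\sigma^2(x)}{f_X(x)}S^{-1}\tilde SS^{-1}\Big).$$
\end{theorem}

Smoothness of $m$ matters only for the bias. Let $b(x)=\{m^{(j)}(x)/j!\}_{j=0}^p$, $\hat H_n=diag\{\hat h_n^j\}_{j=0}^p$ and $\mu=\{\int K_{p+1+j}\}_{j=0}^p$. The next statement is Corollary 3.1 of MS, with the vector $S^{-1}\mu$ supplied in the bias term.

\begin{corollary}\label{cor:bias}
If A1--A6 hold and $m^{(p+1)}(x)$ exists, then
$$\sqrt{n\hat h_n}\bigg(\hat H_n\big(b_n(x;\hat h_n)-b(x)\big)-\hat h_n^{p+1}\Big(\frac{m^{(p+1)}(x)}{(p+1)!}S^{-1}\mu+o_p(1)\Big)\bigg)$$
has the limit law in Theorem \ref{thm:main}.
\end{corollary}

\section{Discontinuous Kernels}

The kernel condition as worded by MS also admits discontinuous kernels, to which their proof does not apply. The two results of this section concern such kernels and play no part in Theorem \ref{thm:main}. The first covers every kernel that is Lipschitz between finitely many jumps. It follows from Lemma \ref{lem:iid} and the bisection argument of \cite{Chentsov1956}.

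\begin{theorem}\label{thm:bv}
Theorem \ref{thm:main} and Corollary \ref{cor:bias} remain true if A3.2 is replaced by the condition that $K$ has bounded variation.
\end{theorem}

The second shows that some regularity beyond the literal wording is necessary.

\begin{proposition}\label{prop:ex}
Let $(Y_t,X_t)$ be IID standard normal vectors in $\mathbb{R}^2$, and let $x=0$, $p=0$ and $h_n=n^{-1/2}$. There is a bounded density $K$ with support $[-1,1]$, differentiable outside a countable set and with $K'=0$ wherever it exists, and there is a bandwidth with $\hat h_n/h_n\to1$ surely, such that $\sqrt{n\hat h_n}\,\Delta_n(\hat h_n)$ is not $O_p(1)$.
\end{proposition}

\section{Final Remarks}

The proof rests on the fact that observations in a shrinking window behave as if they were independent, in distribution as well as in variance. No relation between the mixing rate and the bandwidth is therefore needed. The bandwidth enters only through inequality (\ref{cs}), which holds for every sample, so the way in which $\hat h_n$ depends on the data is irrelevant.

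\section*{Appendix 1: Proofs}

We use Davydov's inequality \citep[Corollary A.2]{Hall1980}. If real variables $V$ and $W$ are determined by the observations up to time $j$ and from time $k>j$ on, respectively, then $|Cov(V,W)|\le8\alpha(k-j)^\theta\|V\|_\delta\|W\|_\delta$. For complex variables we put $Cov(V,W)=E(VW)-EV\,EW$, and the inequality holds with 32 in place of 8.

\begin{proofof}{Lemma \ref{lem:iid}}
Let $\zeta_t=(1+|\epsilon_t|)\ind_I(X_t)$. Since $m$ and $f_X$ are bounded on $J$ by A6 and A4, assumptions A5 and A6 give
$$E\zeta_t\le E\zeta_t^2\le E\zeta_t^\delta\le C|I|\qquad\mbox{and}\qquad E(\zeta_j\zeta_k)\le C|I|^2\quad(j\ne k).$$
Fix $k$. For $j<k$ let $V_j$ be determined by the observations up to time $j$, let $W$ be a function of $(Y_k,X_k)$, and suppose that $|V_j|\le c\zeta_j$ and $|W|\le c\zeta_k$. Then $|Cov(V_j,W)|$ is at most $Cc^2|I|^2$ by the last display, and at most $Cc^2|I|^{1-\theta}\alpha(k-j)^\theta$ by Davydov's inequality. Use the first bound for $k-j\le R\equiv|I|^{\gamma-1}$ and the second for $k-j>R$. By A1.2, $\sum_{l>R}\alpha(l)^\theta\le CR^{-a}$. Since $a(1-\gamma)-\theta=\gamma$, we obtain
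\begin{equation}\label{cov}
\sum_{j=1}^{k-1}|Cov(V_j,W)|\le Cc^2\big(R|I|^2+R^{-a}|I|^{1-\theta}\big)=2Cc^2|I|^{1+\gamma}.
\end{equation}
The choice $V_j=\xi_j$, $W=\xi_k$, together with $E\xi_k^2\le Cc^2|I|$, gives the variance bound.

Next let $\Pi_k=e^{i(\xi_1+\cdots+\xi_k)}$, $\Pi_0=1$ and $\varphi=Ee^{i\xi_1}$. Constants do not affect covariances, so
$$E\Pi_k-\varphi\,E\Pi_{k-1}=Cov(\Pi_{k-1},e^{i\xi_k})=\sum_{j=1}^{k-1}Cov\big(\Pi_j-\Pi_{j-1},\,e^{i\xi_k}-1\big).$$
As $|\Pi_j-\Pi_{j-1}|=|e^{i\xi_j}-1|\le c\zeta_j$, inequality (\ref{cov}) applies to this sum too. Since $|\varphi|\le1$,
$$|E\Pi_k-\varphi^k|\le|E\Pi_{k-1}-\varphi^{k-1}|+Cc^2|I|^{1+\gamma}.$$
Summing over $k=1,\ldots,n$ gives the second bound.
\end{proofof}

\begin{proofof}{Lemma \ref{lem:fixed}}
Apply Lemma \ref{lem:iid} with $I=[x-2h_n,x+2h_n]$. It gives $Var\,Z_n(\phi)\le C\|\phi\|_\infty^2$ and $Var\,L_n(\phi)\le C\|\phi\|_\infty^2/(nh_n)$. Since $EZ_n(\phi)=0$ and $EL_n(\phi)=\int\phi(u)f_X(x+h_nu)du$, the moment bound and the limit of $L_n(\phi)$ follow.

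For fixed real $y$, the lemma with $c=|y|\,\|\phi\|_\infty/\sqrt{nh_n}$ shows that $Ee^{iyZ_n(\phi)}$ changes by $O(h_n^\gamma)$ when the summands of $Z_n(\phi)$ are replaced by independent copies. These copies are centered, their variances add up to
$$\int\phi^2(u)\sigma^2(x+h_nu)f_X(x+h_nu)du\to\sigma^2(x)f_X(x)\int\phi^2,$$
and their absolute moments of order $\delta$ add up to $O((nh_n)^{1-\delta/2})=o(1)$. Lyapunov's theorem gives the normal limit.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:main}}
Put $\hat K_l(u)=K_l(u/\hat\tau_n)$, and let $T_n$ stand for either $L_n$ or $Z_n$. We work on the event $1/2\le\hat\tau_n\le2$, whose probability tends to one. We claim that for every $l\ge0$
\begin{equation}\label{swap}
T_n(\hat K_l)-T_n(K_l)=o_p(1).
\end{equation}
The function $\psi=\hat K_l-K_l$ vanishes outside $[-2,2]$ and is Lipschitz on $\mathbb{R}$, because a jump of $K_l$ at the origin cancels. Thus $\psi(v)=\int_{-2}^2\psi'(u)\ind_{(u,2]}(v)du$ for all real $v$, and so $T_n(\psi)=\int_{-2}^2\psi'(u)T_n(\ind_{(u,2]})du$. By the Cauchy--Schwarz inequality,
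\begin{equation}\label{cs}
|T_n(\hat K_l)-T_n(K_l)|^2\le\int\big(\hat\tau_n^{-1}K_l'(u/\hat\tau_n)-K_l'(u)\big)^2du\;\cdot\int_{-2}^2T_n(\ind_{(u,2]})^2du.
\end{equation}
The second factor does not involve $\hat h_n$ and has bounded expectation by Lemma \ref{lem:fixed}. The first is $o_p(1)$ by A2.2, because $\tau^{-1}g(\cdot/\tau)\to g$ in $L^2(\mathbb{R})$ as $\tau\to1$ for every $g\in L^2(\mathbb{R})$. (This is clear for continuous $g$ with compact support, and such functions are dense.) This proves (\ref{swap}).

By (\ref{swap}) and Lemma \ref{lem:fixed}, $\{L_n(\hat K_{j+k})\}_{j,k=0}^p\stackrel{p}{\to}f_X(x)S$, which is positive definite because $K$ is a density. By Lemma \ref{lem:fixed} applied to linear combinations of $K_0,\ldots,K_p$, the vector $\{Z_n(K_j)\}_{j=0}^p$ converges in distribution to $N(0,\sigma^2(x)f_X(x)\tilde S)$. Hence (\ref{delta}) and (\ref{swap}) give
$$\sqrt{n\hat h_n}\,\Delta_n(\hat h_n)=\hat\tau_n^{1/2}\{L_n(\hat K_{j+k})\}^{-1}\{Z_n(\hat K_j)\}=\big(f_X(x)S\big)^{-1}\{Z_n(K_j)\}+o_p(1).$$
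This yields the limit law. The same expansion holds for $\hat h_n=h_n$, which yields the equivalence.
\end{proofof}

\begin{proofof}{Corollary \ref{cor:bias}}
Uniformly over $|X_t-x|\le\hat h_n$, $m(X_t)$ differs from its Taylor polynomial of degree $p+1$ at $x$ by $\hat h_n^{p+1}o_p(1)$. The fit reproduces polynomials of degree $p$, and $|\hat K_j|\le\hat K_0$. Therefore $\hat H_n(b_n(x;\hat h_n)-b(x))-\Delta_n(\hat h_n)$ equals
$$\hat h_n^{p+1}\{L_n(\hat K_{j+k})\}^{-1}\Big\{\frac{m^{(p+1)}(x)}{(p+1)!}L_n(\hat K_{p+1+j})+o_p(1)L_n(\hat K_0)\Big\}_{j=0}^p.$$
Now apply (\ref{swap}), Lemma \ref{lem:fixed} and Theorem \ref{thm:main}.
\end{proofof}

\section*{Appendix 2: Proofs for Discontinuous Kernels}

\begin{proofof}{Theorem \ref{thm:bv}}
A3.2 was used only to prove (\ref{swap}). Let $M_n(w)$ be the supremum of $|T_n(\ind_B)|$ over all intervals $B\subset(-2,2]$ of length at most $w$, with or without their endpoints. On $[-1,1]$, $K_l$ is a difference of two nonnegative nondecreasing functions. Each of these has the form $g=\int_0^{g(1)}\ind_{\{g>y\}}dy$, where the sets $\{g>y\}$ are subintervals of $[-1,1]$. Dilation by $\hat\tau_n$ moves their endpoints by at most $|\hat\tau_n-1|$. Hence
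$$|T_n(\hat K_l)-T_n(K_l)|\le CM_n(w)\qquad\mbox{when }|\hat\tau_n-1|\le w<1.$$
With $\beta=\gamma/5$, it is therefore enough to show that
\begin{equation}\label{mod}
\limsup_{n\to\infty}P\big(M_n(w)>Cw^\beta\big)\le Cw^\beta\qquad\mbox{for }w=1/2,1/3,\ldots
\end{equation}
Divide $(-2,2]$ into $4/w$ cells $D=(d,d+w]$. An interval of length at most $w$ meets at most two cells, so we need only consider intervals $B$ contained in a cell $D$. For $T_n=L_n$, (\ref{mod}) follows from $0\le L_n(\ind_B)\le L_n(\ind_D)\stackrel{p}{\to}f_X(x)w$.

For $T_n=Z_n$, let $B_1,B_2$ be the halves of an interval $(r,r+v]\subset D$, and put $V_j=Z_n(\ind_{B_j})$. Let $V_j^*$ be the same sums formed from IID copies of $(Y_1,X_1)$. Their summands are centered and $B_1\cap B_2=\emptyset$, so expanding the product gives
$$E(V_1^*V_2^*)^2=(1-1/n)E(V_1^*)^2E(V_2^*)^2\le Cv^2.$$
Let $0<\lambda\le1$ and $y,z\in[0,2/\lambda]$. The product $(1-\cos yV_1)(1-\cos zV_2)$ is a fixed linear combination of $1$ and the cosines of $yV_1$, $zV_2$ and $yV_1\pm zV_2$. Apply Lemma \ref{lem:iid} to each cosine, with $|I|=h_nv$ and $c=2/(\lambda\sqrt{nh_n})$, and then use $0\le1-\cos s\le s^2$. This gives
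$$E\big[(1-\cos yV_1)(1-\cos zV_2)\big]\le y^2z^2E(V_1^*V_2^*)^2+C\lambda^{-2}v^{1+\gamma}\le C\lambda^{-4}v^{1+\gamma}.$$
If $|V|\ge\lambda$, the average of $1-\cos yV$ over $y\in[0,2/\lambda]$ is at least $1/2$. Averaging over $y$ and $z$ with $\lambda=v^\beta$ thus yields
\begin{equation}\label{chentsov}
P\big(\min(|V_1|,|V_2|)\ge v^\beta\big)\le Cv^{1+\beta}.
\end{equation}

Apply (\ref{chentsov}) to the $2^k$ dyadic subintervals of $D$ of length $v_k=2^{-k}w$, for all $k\ge0$, and put $W_n(u)=Z_n(\ind_{(-2,u]})$. Outside an event of probability at most $C\sum_k2^kv_k^{1+\beta}\le Cw^{1+\beta}$, the value of $W_n$ at the midpoint of each such subinterval is within $v_k^\beta$ of its value at one of the two ends. By induction on $k$ and right continuity, every value of $W_n$ on $[d,d+w]$ is then within $\sum_kv_k^\beta\le Cw^\beta$ of $W_n(d)$ or of $W_n(d+w)$. The same holds for its left limits on $D$. Consequently
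$$|Z_n(\ind_B)|\le|Z_n(\ind_D)|+Cw^\beta\qquad\mbox{for all intervals }B\subset D.$$
By Lemma \ref{lem:fixed} and Markov's inequality for the fourth moment of the normal limit,
$$\limsup_{n\to\infty}P\big(|Z_n(\ind_D)|\ge w^\beta\big)\le Cw^{2-4\beta}\le Cw^{1+\beta}.$$
Adding the exceptional probabilities over the $4/w$ cells proves (\ref{mod}).
\end{proofof}

\begin{proofof}{Proposition \ref{prop:ex}}
For $k\ge1$ let $r_k=2^{-4^k}$ and $n_k=r_k^{-6}$, so that $r_{k+1}=r_k^4$ and $n_kh_{n_k}=r_k^{-3}$. Let $K$ be proportional to the function $\kappa$ given by
$$\kappa(u)=2+\operatorname{sgn}\sin(\omega_ku)\qquad\mbox{for }r_{k+1}<u\le r_k,$$
with $\kappa=2$ on the rest of $[-1,1]$ and $\kappa=0$ outside. For any positive frequencies $\omega_k$, $\kappa$ is integer valued and is locally constant outside a countable set. So $K$ has the stated properties.

We choose the frequencies inductively. Let $n=n_k$, and let $\kappa_k$ be $\kappa$ with its values on $(0,r_k]$ replaced by 2. This is a step function with finitely many steps, determined by $\omega_1,\ldots,\omega_{k-1}$. Choose $0<\eta_k<1/k$ so small that, with probability at least $1-1/k$, neither $\kappa_k(\rho U_t)$ nor $\ind_{(0,r_k]}(\rho U_t)$ depends on $\rho\in[1,1+\eta_k]$ for any $t\le n$.

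Almost surely $U_1,\ldots,U_n$ are linearly independent over $\mathbb{Q}$. By Kronecker's theorem, every orbit of the linear flow with velocity $(U_1,\ldots,U_n)$ is then dense in the torus $(\mathbb{R}/2\pi\mathbb{Z})^n$. By compactness there is a finite random $\ell$ such that every interval of length $\ell$ contains an $s$ with $Y_t\sin(sU_t)>0$ for all $t\le n$. Hence we can take $\omega_k$ so large that, with probability at least $1-1/k$, some rational $\rho\in[1,1+\eta_k]$ satisfies $Y_t\sin(\omega_k\rho U_t)>0$ for all $t\le n$. Let $\hat\rho_n$ be the first such $\rho$ in a fixed enumeration of $\mathbb{Q}$. Put $\hat\rho_n=1$ if there is none, or if $n$ is not one of the $n_k$. Then $\hat h_n=h_n/\hat\rho_n$ satisfies $\hat h_n/h_n\to1$.

For $n=n_k$, the probability that some $U_t$ lies in $(0,r_{k+1}]$ is $O(r_k)$. So, with probability tending to one,
$$\sum_{t=1}^n\kappa(\hat\rho_nU_t)Y_t=\sum_{t=1}^n\ind_{(0,r_k]}(U_t)|Y_t|+\sum_{t=1}^n\kappa_k(U_t)Y_t.$$
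The first sum on the right has mean and variance of exact order $r_k^{-2}$, and the second is $O_p(r_k^{-3/2})$. The denominator of $\Delta_n(\hat h_n)$ satisfies $\sum_t\kappa(\hat\rho_nU_t)\le3\sum_t\ind_{[-1,1]}(U_t)=O_p(r_k^{-3})$. Along $n=n_k$, therefore, $\sqrt{n\hat h_n}\,\Delta_n(\hat h_n)$ is in probability at least of order $r_k^{-1/2}\to\infty$.
\end{proofof}

\end{document}
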